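\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pav}{P_{\rm av}}
\newcommand{\Pmx}{P_{\max}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ker}{Ker}

\begin{document}

\title{Error Exponents and Finite-Length Limits of Secure Network Codes for Active Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear network of rank $m_0$ over $\FF_q$ in which an adversary observes information of rank $m_2$ and then injects noise of rank $m_1\ge1$. The network matrices stay fixed during $n$ transmissions, and one code has to work for all of them. When $C=m_0-m_1-m_2$ is positive, the rate $C$ is known to be achievable with perfect secrecy and vanishing error probability. We determine the largest message length under an average error probability $\epsilon$, up to an additive constant that depends only on $q$ and the dimensions of the network. This holds for every $n$ and every $\epsilon$ outside a constant-factor window around $q^{-nC/2}$. In particular, the length is $nC+O(1)$ for fixed $\epsilon\in(0,1)$. At every rate $R$ strictly between the zero-error capacity and $C$, the optimal average and maximal error probabilities are $\Theta(q^{-n\min\{C-R,C/2\}})$ and $\Theta(q^{-n(C-R)/2})$. For fixed network parameters, both are attained in time polynomial in $n$. We also find both exponents when the adversary can overwrite fewer than $C$ edges without reading them.
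\end{abstract}

\section{Introduction}
A message sent through a large network may pass through edges that are held by an adversary. The sender, Alice, and the receiver, Bob, then need both secrecy against wiretapping and robustness against contamination. Secure network coding, introduced by Cai and Yeung \cite{CY}, addresses the first requirement. Both requirements arise together, for example, when quantum key distribution is extended over relays that are only partially trusted \cite{HC}.

Suppose that the network is linear and has rank $m_0$, and that the adversary, Eve, injects noise of rank $m_1$ and observes information of rank $m_2$. When no decoding error is allowed, the optimal rate is $C_0:=\max\{m_0-2m_1-m_2,0\}$, and it is attained by the rank-metric codes of Silva and Kschischang \cite{SK}. When a vanishing error is allowed, Yao, Silva, Jaggi, and Langberg \cite{Yao}, building on \cite{Jaggi}, achieved the larger rate $C:=m_0-m_1-m_2$ and proved a weak converse. Hayashi and Cai \cite{HC} achieved the rate $C$ over a fixed field, with perfect secrecy against an active attack, in which Eve observes the network while she contaminates it. Capacities are also known for adversaries who overwrite edges \cite{Zhang,Li}, and they have recently been extended to adversaries who occupy nodes \cite{SL}.

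However, a capacity does not tell us how much of the message has to be given up for a prescribed reliability. The theorem of \cite{HC} allows a loss of $o(n)$ symbols in $n$ transmissions and does not specify how fast the error decreases. Exponentially small errors were obtained in the related adversarial wiretap channel \cite{WS}, by combining list decoding with algebraic manipulation detection (AMD) codes \cite{CDFPW}. To our knowledge, no matching upper and lower bounds on the error exponent were known for the network problem.

This paper gives such bounds when $m_1\ge1$ and $C\ge1$. We treat codes that work for all network matrices with the given ranks, and our constants depend on the field size $q$ and the dimensions of the network. Logarithms have base $q$ unless stated otherwise. First, we show that the optimal message length under the average error $\epsilon$ is
\[
\max\Big\{nC_0,\ nC+\log\frac{\epsilon}{1-\epsilon}\Big\}+O(1)
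\]
when $\epsilon$ is above a constant multiple of $q^{-nC/2}$, and $nC_0+O(1)$ when $\epsilon$ is below another such multiple. Next, for each rate $R\in(C_0,C)$, we determine the optimal average and maximal error probabilities up to constant factors. Their exponents are $\min\{C-R,C/2\}$ and $(C-R)/2$. Finally, we determine the exponents when Eve can also overwrite $m_7<C$ edges without reading them. Each exponent is then capped at $C-m_7$.

Two difficulties have to be resolved. In the direct part, Bob does not know the transfer matrix, so a wrong candidate is an affine image of the transmitted word rather than a translate of it. We use a tower of fields to make the linear part invertible, and we construct codes that detect all the resulting maps with optimal redundancy. In the converse part, Bob may resolve an ambiguity in favor of the more likely codeword, so an ambiguity alone does not force an error. We handle this by pairing codewords that lie on the same side of a likelihood threshold.

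Section \ref{S2} describes the model. Section \ref{S3} states the main theorem and compares it with earlier work. Sections \ref{S4} and \ref{S5} prove the direct and converse parts. Section \ref{S6} applies both arguments to overwriting attacks, and Section \ref{S7} concludes.

\section{Secrecy and robustness in finite-length setting}\label{S2}
We use the wiretap and addition model of \cite{HC}. In $n$ transmissions, Alice inputs $X\in\FF_q^{m_3\times n}$ and Eve injects $Z\in\FF_q^{m_5\times n}$. Bob and Eve receive
\begin{equation}
Y_B=K_BX+H_BZ\in\FF_q^{m_4\times n},\qquad Y_E=K_EX+H_EZ\in\FF_q^{m_6\times n}.\label{model}
\end{equation}
The four matrices have entries in $\FF_q$ and are known only to Eve. They satisfy
\begin{equation}
\rank K_B=m_0,\qquad \rank H_B\le m_1,\qquad \rank K_E\le m_2,\label{ranks}
\end{equation}
and $m_5,m_6$ are unrestricted. Throughout the paper, we assume that $m_1\ge1$ and $C\ge1$. A \emph{constant} is a number that depends only on $q,m_0,\ldots,m_4$. When a rate $R$ is fixed, the notation $\Theta$ may also depend on $R$.

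In \cite{HC}, the edges are ordered, and Eve chooses the row injected at an edge from the rows that she has read on earlier edges. By induction along this order, $Z$ and $Y_E$ are functions of $K_EX$. Conversely, she can compute $K_EX=Y_E-H_EZ$. This is the reduction theorem of \cite{HOKC}. We therefore allow every strategy of the form $Z=\alpha(K_EX)$, and we call $(K_B,H_B,K_E,\alpha)$ an \emph{attack}. Our converse uses only parallel edges, with the wiretapped edges ahead of the contaminated ones. Hence all our results also hold for the ordered strategies of \cite{HC}. Since enlarging the row space of $K_E$ can only help Eve, we take $K_E$ to be an $m_2\times m_3$ matrix of rank $m_2$.

A code $\Phi$ consists of a message set of size $|\Phi|$, a stochastic encoder, and a decoder. Alice and Bob share no randomness. Let $M$ be the uniformly distributed message and let $\hat M$ be Bob's output. The code is \emph{perfectly secure} if $I(M;K_EX)=0$ for every $K_E$. By the above reduction, this is equivalent to $I(M;Y_E,Z)=0$ for every active attack. The average and maximal error probabilities are
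\[
\Pav[\Phi]:=\max_{\rm attack}\Pr\{\hat M\ne M\},\qquad
\Pmx[\Phi]:=\max_m\max_{\rm attack}\Pr\{\hat M\ne m\mid M=m\}.
\]
Under the second criterion, Eve may adapt her strategy to the message. Randomized strategies increase neither quantity.

We write $N_{\rm av}(n,\epsilon)$ and $N_{\max}(n,\epsilon)$ for the largest size of a perfectly secure code with $\Pav\le\epsilon$ and $\Pmx\le\epsilon$, respectively. We write $\epsilon_{\rm av}(n,R)$ and $\epsilon_{\max}(n,R)$ for the infima of $\Pav$ and $\Pmx$ over perfectly secure codes with $|\Phi|\ge q^{nR}$.

\section{Optimal code size with secrecy and robustness}\label{S3}
Our starting point is the following result.

\begin{proposition}[{\cite[Theorem 2]{HC}; see also \cite{Yao}}]\label{P1}
There is a sequence of perfectly secure codes whose rate tends to $C$ and whose error probability under the worst attack tends to zero.
\end{proposition}

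We sharpen it as follows.

\begin{theorem}\label{T1}
There is a constant $c$ such that the following statements hold for every $n\ge1$.
\begin{enumerate}
\item[(i)] If $c\,q^{-nC/2}\le\epsilon<1$, then
\[
\Big|\log N_{\rm av}(n,\epsilon)-\max\Big\{nC_0,\ nC+\log\frac{\epsilon}{1-\epsilon}\Big\}\Big|\le c.
\]
\item[(ii)] If $0\le\epsilon\le q^{-nC/2}/c$, then $|\log N_{\rm av}(n,\epsilon)-nC_0|\le c$.
\item[(iii)] If $0<\epsilon\le1/2$ and $\lambda:=\log(1/\epsilon)$, then
\[
\max\Big\{nC_0,\ nC-2\lambda-\min\Big\{\log n,\frac{cn}{\lambda}\Big\}\Big\}-c
\le\log N_{\max}(n,\epsilon)\le\max\{nC_0,\ nC-2\lambda\}+c.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C1}
For fixed $R\in(C_0,C)$ and $n\to\infty$,
\[
\epsilon_{\rm av}(n,R)=\Theta\big(q^{-n\min\{C-R,\,C/2\}}\big),\qquad
\epsilon_{\max}(n,R)=\Theta\big(q^{-n(C-R)/2}\big).
\]
For $R<C_0$, both quantities are zero for large $n$. For $R>C$, we have $1-\epsilon_{\rm av}(n,R)=\Theta(q^{-n(R-C)})$.
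\end{corollary}

We derive these statements from two theorems, which are proved in Sections \ref{S4} and \ref{S5}.

\begin{theorem}[Direct part]\label{T2}
There is a constant $c_0$ such that, for all $n\ge1$ and $0<\epsilon\le1/2$, there are perfectly secure codes with each of the following properties, where $\lambda:=\log(1/\epsilon)$.
\begin{enumerate}
\item[(a)] $\Pmx=0$ and $\log|\Phi|\ge nC_0-c_0$.
\item[(b)] $\Pav\le\epsilon$ and $\log|\Phi|\ge nC-\lambda-c_0$, provided that $\epsilon\ge c_0q^{-nC/2}$.
\item[(c)] $\Pmx\le\epsilon$ and $\log|\Phi|\ge nC-2\lambda-c_0n/\lambda-c_0$.
\item[(d)] $\Pmx\le\epsilon$ and $\log|\Phi|\ge nC-2\lambda-\log n-c_0$.
\end{enumerate}
For fixed $q,m_0,\ldots,m_4$, the codes in (a)--(c) can be encoded and decoded in time polynomial in $n$.
\end{theorem}

\begin{theorem}[Converse part]\label{T3}
Every perfectly secure code of size $N$ satisfies
\begin{equation}
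1-\Pav\le q^{nC}/N.\label{cv0}
\end{equation}
If, in addition, $N\ge2^8q^{nC_0}$ and $\Pav\le1/16$, then
\begin{align}
\Pav&\ge2^{-10}Nq^{-nC},\label{cv1}\\
\Pav&\ge2^{-9}q^{-nC/2},\label{cv2}\\
\Pmx&\ge2^{-9}\sqrt{Nq^{-nC}}.\label{cv3}
\end{align}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T1}]
For $\epsilon\le1/2$, the lower bounds follow from Theorem \ref{T2}. For $\epsilon>1/2$, we start from a code with $\Pav\le1/2$ and $\log|\Phi|\ge nC-O(1)$. It exists by (b), or trivially when $n$ is bounded. We multiply its message set by a set of size $u:=\lfloor1/(2-2\epsilon)\rfloor\ge1/(4-4\epsilon)$. Alice ignores the new component, and Bob outputs a fixed value for it. The success probability is at least $1/(2u)\ge1-\epsilon$. Together with (a), this gives the lower bound in (i).

For the upper bounds, let $\Pav[\Phi]\le\epsilon$. If $\epsilon>1/16$, then \eqref{cv0} gives $|\Phi|\le16q^{nC}\epsilon/(1-\epsilon)$. If $\epsilon\le1/16$, then \eqref{cv1} gives $|\Phi|\le\max\{2^8q^{nC_0},2^{10}\epsilon q^{nC}\}$. If $\epsilon<2^{-9}q^{-nC/2}$, then \eqref{cv2} gives $|\Phi|<2^8q^{nC_0}$. This proves (i) and (ii).

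Now let $\Pmx[\Phi]\le\epsilon$. If $\epsilon\le1/16$, then \eqref{cv3} gives $|\Phi|\le\max\{2^8q^{nC_0},2^{18}\epsilon^2q^{nC}\}$. If $1/16<\epsilon\le1/2$, then \eqref{cv0} gives $|\Phi|\le2q^{nC}\le2^9\epsilon^2q^{nC}$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
For $R\in(C_0,C)$, the lower bounds are \eqref{cv1}--\eqref{cv3}, because $q^{nR}\ge2^8q^{nC_0}$ for large $n$. For the upper bounds, we apply Theorem \ref{T2}(b) with $\lambda=n\min\{C-R,C/2\}-c'$ and Theorem \ref{T2}(c) with $\lambda=n(C-R)/2-c'$. Here $c'$ is large and independent of $n$, and we use that $n/\lambda$ is bounded. The case $R<C_0$ follows from Theorem \ref{T2}(a). The case $R>C$ follows from \eqref{cv0} and Theorem \ref{T1}(i).
\end{proof}

\begin{remark}[Relation to preceding papers]
The first-order converse is due to \cite{Yao}, and Theorem \ref{T2}(a) is due to \cite{SK}. The use of an AMD code to select one entry of a list comes from \cite{CDFPW,WS}, where the receiver knows the linear code and only translations have to be detected. Jafargholi and Wichs \cite{JW} obtained detection codes for general families of maps, including affine ones, by the probabilistic method. Lemma \ref{Lrand} below is an argument of this kind, and it loses a factor of order $n$. The algebraic codes in (b) and (c) give the exact orders in Corollary \ref{C1}.

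The redundancies $\log(1/\epsilon)$ and $2\log(1/\epsilon)$ are known for the \emph{detection} of cheating with uniform and arbitrary secrets \cite{OKS,CDFPW}. The corresponding bounds for AMD codes come from a random shift and a guessing attack \cite{PS}. We use the same two attacks. Theorem \ref{T3} concerns \emph{correction} by an arbitrary decoder, and its bounds apply only above the zero-error capacity.
\end{remark}

\begin{remark}[Network quantum key distribution]
The circle network of \cite[Section V]{HC} joins Alice and Bob by four disjoint paths. With one occupied relay, it has $m_0=4$ and $m_1=m_2=1$. Theorem \ref{T2}(b) transmits $2n-\log(1/\epsilon)-O(1)$ secret symbols whenever $c_0q^{-n}\le\epsilon\le1/2$. Our converse concerns codes that resist all attacks satisfying \eqref{ranks}, so it need not apply to such a restricted class of attacks.
\end{remark}

\section{Direct part}\label{S4}
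We concatenate a linear outer code, which provides secrecy and a short list, with an inner code, which selects the correct entry. Whenever a claimed lower bound on $\log|\Phi|$ is not positive, the code with one message suffices.

We first recall a standard fact. Let $\FF'$ be an extension of degree $m_3$ of a finite field $\FF$, with basis $\gamma_1,\ldots,\gamma_{m_3}$. For $k\le m_3$, the \emph{Moore matrix} of $\FF'/\FF$ with $k$ columns is $G:=(\gamma_i^{|\FF|^{j-1}})_{i\le m_3,\,j\le k}$. Every matrix $T$ over $\FF$ with $m_3$ columns satisfies
\begin{equation}
\rank TG=\min\{\rank T,k\}.\label{moore}
\end{equation}
Indeed, $TG$ is formed in the same way from the entries of $T\gamma$, and a square matrix of this form is invertible exactly when its defining elements are linearly independent over $\FF$ \cite[Lemma 3.51]{LN}.

\subsection{Outer code}
Take fields $\FF_q\subset\KK_0\subset\KK$, where both extensions have degree $m_3$. Put
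\[
b:=m_3^2,\qquad \ell:=\lfloor n/b\rfloor,\qquad \nu:=q^{m_4(m_3+m_1)}.
\]
We regard $b$ consecutive symbols in a row as one element of $\KK$, and we fill the remaining $n-b\ell$ columns with zeros. The relations \eqref{model} then hold over $\KK$.

Let $G_L$ be the Moore matrix of $\KK_0/\FF_q$ with $m_2$ columns, and let $G_S$ be the Moore matrix of $\KK/\KK_0$ with $C$ columns. Given an inner word $S\in\KK^{C\times\ell}$, Alice draws an independent uniform $L\in\KK^{m_2\times\ell}$ and sends
\[
X=G_SS+G_LL.
\]
The mask $G_LL$ is that of \cite{SK}. The second extension is what makes the matrices $J$ below invertible.

Bob forms the list $\Lambda(Y_B)$ of all $S'\in\KK^{C\times\ell}$ such that
\begin{equation}
Y_B=K'(G_SS'+G_LL')+H'Z'\label{list}
\end{equation}
for some $K'\in\FF_q^{m_4\times m_3}$ of rank $m_0$, some $H'\in\FF_q^{m_4\times m_1}$, and some matrices $L',Z'$ over $\KK$. The list always contains $S$.

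\begin{lemma}\label{Louter}
The observation $K_EX$ is independent of $(M,S)$. For each attack and each value $w$, there is a set $\mathcal T_w\subset{\rm GL}_C(\KK)\times\KK^{C\times\ell}$ of at most $\nu$ pairs, depending only on the attack and $w$, such that
\[
\Lambda(Y_B)\subset\{JS+\Delta:(J,\Delta)\in\mathcal T_w\}\quad\text{whenever }K_EX=w.
\]
\end{lemma}

\begin{proof}
By \eqref{moore}, $K_EG_L$ is invertible. Hence $K_EX$ is uniform for every value of $(M,S)$. On the event $K_EX=w$, we can solve for $L$ and obtain
\begin{equation}
X=\Pi G_SS+G_L(K_EG_L)^{-1}w,\qquad \Pi:=I-G_L(K_EG_L)^{-1}K_E.\label{proj}
\end{equation}
The matrix $\Pi$ has entries in $\KK_0$, and it is a projection onto $\Ker K_E$.

Fix one of the at most $\nu$ pairs $(K',H')$, and put $a:=m_0-m_1=C+m_2$. In $\FF_q^{m_4}/\im H'$, the images of $K_B$ and $K'$ each contain a subspace of dimension $a$. Two subspaces of equal dimension have a common complement. Taking the quotient by such a complement gives $P\in\FF_q^{a\times m_4}$ with
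\[
PH'=0,\qquad \rank PK_B=\rank PK'=a.
\]
By \eqref{moore}, $PK'G_L$ has rank $m_2$. Choose $T\in\KK_0^{C\times a}$ of rank $C$ whose kernel is $\im PK'G_L$. The matrix $TPK'$ has entries in $\KK_0$ and rank $C$, so $TPK'G_S$ is invertible by \eqref{moore}.

We multiply \eqref{list} by $TP$ and substitute \eqref{model} and \eqref{proj}. This gives $S'=JS+\Delta$, where
\begin{align}
J&=(TPK'G_S)^{-1}\,TPK_B\Pi\,G_S,\label{J}\\
\Delta&=(TPK'G_S)^{-1}\,TP\big(K_BG_L(K_EG_L)^{-1}w+H_B\alpha(w)\big).\nonumber
\end{align}

It remains to show that $J$ is invertible. By \eqref{moore}, it is enough to show that the $\KK_0$-matrix $TPK_B\Pi$ has rank $C$. The subspace $PK_B(\Ker K_E)$ of $\FF_q^a$ has some codimension $e\le m_2$. Write it as $\Ker F$ with $F\in\FF_q^{e\times a}$ of rank $e$. Then $FPK'$ has rank $e$, and so does $FPK'G_L$ by \eqref{moore}. Over $\KK_0$, this means that
\[
\im(PK_B\Pi)+\im(PK'G_L)=\Ker F+\im(PK'G_L)=\KK_0^a.
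\]
Applying $T$ gives $\im(TPK_B\Pi)=\KK_0^C$.
\end{proof}

An \emph{inner code} assigns a nonempty multiset $\mathcal S_m\subset\KK^{C\times\ell}$ to each message $m$. Alice draws $S$ uniformly from $\mathcal S_M$. Bob outputs the first $m$ such that $\mathcal S_m$ meets $\Lambda(Y_B)$. By Lemma \ref{Louter}, the concatenated code is perfectly secure, and conditioning on $K_EX$ does not change the distribution of $(M,S)$. Let $\mathcal E_{J,\Delta}$ be the event that $JS+\Delta\in\mathcal S_{m'}$ for some $m'\ne M$. The union bound gives
\begin{equation}
\Pav\le\nu\max_{J,\Delta}\Pr\{\mathcal E_{J,\Delta}\},\qquad
\Pmx\le\nu\max_{m,J,\Delta}\Pr\{\mathcal E_{J,\Delta}\mid M=m\},\label{union}
\end{equation}
where $J$ ranges over ${\rm GL}_C(\KK)$.

\subsection{Inner codes}
We prepare two lemmas, whose proofs are in the appendices. Let $\Omega$ be the algebraic closure of $\KK$, and put $\kappa_0:=(8C+1)^C$.

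\begin{lemma}\label{Lpoly}
There is a polynomial map $f:\Omega^C\times\Omega^C\to\Omega^C$ of degree at most $8C+1$ with the following property. For all $J\in{\rm GL}_C(\KK)$ and $x,x',\delta,\gamma\in\Omega^C$, at most $\kappa_0$ points $r\in\Omega^C$ satisfy
\begin{equation}
f(x',Jr+\delta)-Jf(x,r)=\gamma,\qquad (x',Jr+\delta)\ne(x,r).\label{fcond}
\end{equation}
\end{lemma}

We fix one such $f$. Its coefficients lie in a finite extension $\KK_1$ of $\KK$. Neither $f$ nor $\KK_1$ depends on $n$ or $\epsilon$.

For the second lemma, put $Q:=|\KK|^\ell$ and $\kappa:=\log_2(4|\KK|^{C^2}Q^{2C})$. Then $q^{n-b}<Q\le q^n$ and $\kappa=O(n)$.

\begin{lemma}\label{Lrand}
Let a family of at most $Q^C$ subsets of $\{1,\ldots,t\}$ be given. There are $S_1,\ldots,S_t\in\KK^{C\times\ell}$ such that, for every set $\mathcal I$ in the family, every $J\in\KK^{C\times C}$, and every $\Delta\in\KK^{C\times\ell}$,
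\[
\big|\{i\in\mathcal I: JS_i+\Delta=S_j\text{ for some }j\notin\mathcal I\}\big|
\le|\mathcal I|\big(4tQ^{-C}+2\kappa Q^{-\rank J}\big)+\kappa.
\]
\end{lemma}

Below, $\EE\subset\Omega$ denotes the extension of $\KK$ of degree $h$. We identify a block in $\KK^{C\times h}$ with a vector in $\EE^C$, row by row. This identification commutes with left multiplication by matrices over $\KK$.

\begin{proof}[Proof of Theorem \ref{T2}]
\emph{Step (1): Zero error.}
We recall the code of \cite{SK}. We may assume that $C_0\ge1$ and $n\ge2m_3$. Let $G$ be the Moore matrix of $\KK_0/\FF_q$ with $m_0-2m_1$ columns. Alice sends the header $I_{m_3}$ followed by $G\binom{L}{M}$. Here $L$ and $M$ have $m_2$ and $C_0$ rows and $\lfloor n/m_3\rfloor-1$ columns over $\KK_0$, and $L$ is uniform. The code is perfectly secure because $K_EG_L$ is invertible, and $\log|\Phi|\ge C_0(n-2m_3)$.

Suppose that $K_BX+H_BZ=K'X'+H'Z'$ for two codewords and matrices satisfying \eqref{ranks}. Let $P$ be a matrix over $\FF_q$ with kernel $\im H_B+\im H'$. The header gives $PK_B=PK'$, and this matrix has rank at least $m_0-2m_1$. By \eqref{moore}, $PK_BG$ is injective, so the two messages agree. This proves (a).

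\emph{Step (2): Average error.}
Let $h$ be a positive multiple of $[\KK_1:\KK]$ with $2h\le\ell$. Then $\KK_1\subset\EE$. Write $\ell=k+(d+1)h$ with $0\le k<h$ and $d\ge1$. The message consists of $x\in\KK^{C\times k}$ and $r_1,\ldots,r_d\in\EE^C$. Its only inner word is
\[
S=[\,x\mid r_1\mid\cdots\mid r_d\mid\tau\,],\qquad \tau:=\sum_{i=1}^df(x,r_i),
\]
where $x$ is padded with zero columns when it is used as an argument of $f$.

Fix $(J,\Delta)$, and denote the blocks of $JS+\Delta$ by $x',r_i',\tau'$. On $\mathcal E_{J,\Delta}$, there is a least index $j$ with $(x',r_j')\ne(x,r_j)$, and
\begin{equation}
\sum_{i=1}^d\big(f(x',r_i')-Jf(x,r_i)\big)=\Delta_\tau,\label{sum}
\end{equation}
where $\Delta_\tau$ is the last block of $\Delta$. For a given $j$, condition on $x$ and on all $r_i$ with $i\ne j$. Then \eqref{sum} and $(x',r_j')\ne(x,r_j)$ form a condition of the type \eqref{fcond} on $r_j$. Its conditional probability is at most $\kappa_0|\EE|^{-C}$.

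If $J=I$, then $\Delta$ determines $j$. If $J\ne I$, the events $r_i'=r_i$ are independent, and each has probability at most $1/|\EE|\le1/2$. Hence the event that $r_i'=r_i$ for all $i<j$, which does not involve $r_j$, has probability at most $2^{-(j-1)}$. Summing over $j$ and using \eqref{union}, we obtain in both cases
\[
\Pav\le2\nu\kappa_0|\KK|^{-Ch},\qquad |\Phi|=|\KK|^{C(\ell-h)}.
\]

Choose the least positive multiple $h$ of $[\KK_1:\KK]$ that makes this error bound at most $\epsilon$. Then $|\KK|^{Ch}\le c_1/\epsilon$ with $c_1:=2\nu\kappa_0|\KK_1|^C$. Since $|\KK|^{C\ell}\ge q^{nC}|\KK|^{-C}$, the condition $2h\le\ell$ holds whenever $\epsilon\ge c_1|\KK|^{C/2}q^{-nC/2}$. Moreover, $|\Phi|\ge\epsilon q^{nC}/(c_1|\KK|^C)$. This proves (b).

\emph{Step (3): Maximal error by an algebraic code.}
Let $h\ge1$ and $k:=\ell-2h\ge1$. The message is $x\in\KK^{C\times k}$. We arrange its entries, padded with zeros, into $d:=\lceil Ck/h\rceil$ elements $x_0,\ldots,x_{d-1}\in\EE$. As in \cite{KK}, we use the linearized polynomial
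\[
g_x(z):=\sum_{j=0}^{d-1}x_jz^{|\KK|^j}.
\]
We apply it to vectors coordinatewise. Alice draws a uniform $r\in\EE^C$ and uses the inner word $S=[\,x\mid r\mid g_x(r)\,]$.

Fix $x$, $J$, and $\Delta=[\Delta_x\mid\Delta_r\mid\Delta_\tau]$. The event $\mathcal E_{J,\Delta}$ requires $x':=Jx+\Delta_x\ne x$ and $Jg_x(r)+\Delta_\tau=g_{x'}(Jr+\Delta_r)$. The map $g_{x'}$ is $\KK$-linear and acts in the same way on all coordinates, so it commutes with $J$. The equation therefore becomes
\[
(g_x-g_{x'})(r)=J^{-1}\big(g_{x'}(\Delta_r)-\Delta_\tau\big).
\]
The polynomial $g_x-g_{x'}$ is nonconstant and has degree at most $|\KK|^{d-1}$. Thus each coordinate of $r$ has at most $|\KK|^{d-1}$ possible values. Since $d-1\le C\ell/h$, we get $\Pmx\le\nu|\KK|^{C^2\ell/h-Ch}$.

Put $h_0:=\lceil\log(\nu/\epsilon)/(bC)\rceil$ and $h:=h_0+\lceil C\ell/h_0\rceil$. Then $\Pmx\le\nu|\KK|^{-Ch_0}\le\epsilon$, and
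\[
\log|\Phi|=bC(\ell-2h)\ge nC-2\lambda-2bC^3n/\lambda-2\log\nu-5bC.
\]
If $\ell\le2h$, the last expression is not positive. This proves (c).

\emph{Step (4): Maximal error by a random code.}
Put $u:=\lceil2\nu\kappa/\epsilon\rceil$ and $N:=\lfloor\epsilon Q^C/(10\nu u)\rfloor$. If $N=0$, the bound in (d) is not positive for a suitable $c_0$. Otherwise, divide $t:=Nu$ indices into $N$ groups of size $u$, and apply Lemma \ref{Lrand} to these groups. Let $\mathcal S_m$ consist of the words in the $m$-th group. Since $2\kappa\le t$, \eqref{union} gives
\[
\Pmx\le\nu\big(5tQ^{-C}+\kappa/u\big)\le\epsilon.
\]
Also, $\log N\ge nC-2\lambda-\log n-O(1)$. This proves (d).

\emph{Step (5): Complexity.}
In Steps (1)--(3), Bob tries a constant number of pairs $(K',H')$. Each pair yields at most one candidate, which he finds by solving linear equations. In Steps (2) and (3), computing or checking the last block takes polynomially many operations in $\EE$. The field $\EE$ can be constructed in time polynomial in $n$ \cite{Shoup}, and $f$ is a fixed part of the algorithm.
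\end{proof}

\begin{remark}
The decoding time contains the factor $\nu$, which is exponential in the dimensions of the network. The code of \cite{Yao} does not have this drawback. Also, Lemma \ref{Lpoly} gives no closed formula for $f$.
\end{remark}

\section{Converse part}\label{S5}
\begin{proof}[Proof of Theorem \ref{T3}]
\emph{Step (1): Choice of the network.}
Let $K_B$ deliver the first $m_0$ rows of $X$ unchanged, padded with zero rows, and let $H_E=0$. Put $s:=\min\{m_1,C\}=C-C_0$. We divide these $m_0$ rows into five blocks $W,D,A,B,O$ with $m_2$, $C_0$, $s$, $s$, $m_1-s$ rows, respectively. Write
\[
V:=(W,D),\qquad \Gamma:=q^{nC_0},\qquad \sigma:=q^{ns},
\]
so that $\Gamma\sigma=q^{nC}$.

Eve reads $W$, adds independent uniform noise to $O$, and modifies one of $A$ and $B$. This respects \eqref{ranks}. The received block $O$ is independent of everything else. Hence Bob's output is a randomized function $\psi(v,a,b)$ of the other received blocks. We write $p$ for the probability mass functions of $(M,V,A,B)$ and its conditional distributions.

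If Eve adds uniform noise to $B$, Bob has to estimate $M$ from $(V,A)$. Perfect secrecy gives $p(m,w,d,a)\le p(w)/N$. Therefore
\begin{equation}
1-\Pav\le\sum_{w,d,a}\max_mp(m,w,d,a)\le\Gamma\sigma/N,\label{guess}
\end{equation}
which is \eqref{cv0}. From now on, assume that $N\ge2^8\Gamma$ and $\Pav\le1/16$.

\emph{Step (2): Typical outcomes.}
Call $(M,V,A,B)$ \emph{typical} if
\begin{equation}
p(M|W)\le\frac1N,\qquad p(D|W)\ge\frac1{8\Gamma},\qquad p(M|V,A)\ge\frac12,\qquad p(M|V,B)\ge\frac12.\label{typ}
\end{equation}
The first condition always holds. The second fails with probability at most $1/8$, because $D$ takes $\Gamma$ values.

Given $(V,A)$, the third condition fails with probability at most $2(1-\max_mp(m|V,A))$, as one sees by considering whether the maximum is at least $1/2$. By the first inequality of \eqref{guess}, it fails with probability at most $2\Pav\le1/8$. The same holds for the fourth condition. Thus an outcome is typical with probability at least $1/2$.

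For a typical outcome, Bayes' rule gives
\begin{align}
p(M|V)&\le\frac{p(M|W)}{p(D|W)}\le\frac{8\Gamma}{N}\le\frac1{32},\label{t1}\\
p(D,A|W)&=p(D|W)\,p(A|V)\ge\frac{p(A|V)}{8\Gamma},\label{t2}\\
1\ge p(D,A|W,M)&=\frac{p(D,A|W)\,p(M|V,A)}{p(M|W)}\ge\frac{N\,p(A|V)}{16\Gamma}.\label{t3}
\end{align}
The same inequalities hold with $B$ in place of $A$.

\emph{Step (3): Pairing two codewords.}
Fix a threshold $\theta>0$. We sort outcomes into four classes according to whether $p(A|V)>\theta$ and whether $p(B|V)>\theta$. Given $V$, let $(M',A',B')$ be an independent copy of $(M,A,B)$. Let $\mathcal G$ be the event that both outcomes are typical, they belong to the same class, and $M\ne M'$.

Let $\pi_i(V)$ be the conditional probability, given $V$, of being typical and in class $i$. The probability that both outcomes are typical and in the same class is
\[
\sum_{i=1}^4\mathsf E[\pi_i(V)^2]\ge\frac14\Big(\sum_{i=1}^4\mathsf E[\pi_i(V)]\Big)^2\ge\frac1{16}.
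\]
By \eqref{t1}, the probability that the first outcome is typical and $M=M'$ is at most $1/32$. Hence $\Pr\{\mathcal G\}\ge1/32$.

On $\mathcal G$, the output $\psi(V,A',B)$ differs from $M$ or from $M'$. The two alternatives are interchanged by swapping the two copies and the roles of $A$ and $B$. We may therefore assume that
\begin{equation}
\Pr\{\mathcal G,\ \psi(V,A',B)\ne M\}\ge2^{-6}.\label{hyb}
\end{equation}

Consider a randomized strategy that modifies $A$. Let $\omega(a'|m,v,a)$ be the probability that it turns $a$ into $a'$. Suppose that
\begin{equation}
\omega(A'|M,V,A)\ge\beta\,p(A'|V)\quad\text{on }\mathcal G.\label{dom}
\end{equation}
Under this strategy, the error probability for a uniform message is
\[
\sum_{m,v,a,b,a'}p(m,v,a,b)\,\omega(a'|m,v,a)\Pr\{\psi(v,a',b)\ne m\}.
\]
We restrict the sum to the tuples that occur on $\mathcal G$ and apply \eqref{dom} and \eqref{hyb}. This shows that the error probability is at least $2^{-6}\beta$.

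\emph{Step (4): Three strategies.}
In the \emph{noise strategy}, Eve adds a uniform matrix to $A$, so that $\omega=1/\sigma$. The primed outcome is typical on $\mathcal G$, so \eqref{t3} gives $p(A'|V)\le16\Gamma/N$. Hence \eqref{dom} holds with $\beta=N/(16\Gamma\sigma)$. This proves \eqref{cv1}.

In the \emph{guessing strategy}, Eve draws $(\tilde D,\tilde A)$ from the distribution of $(D,A)$ given $W$. She then draws $\tilde A'$ from the distribution of $A$ given $V=(W,\tilde D)$, and adds $\tilde A'-\tilde A$. Counting only correct guesses gives
\[
\omega(A'|M,V,A)\ge p(D,A|W)\,p(A'|V).
\]
Let Eve use the noise strategy and the guessing strategy with probability $1/2$ each. On $\mathcal G$, either $p(A'|V)\le\theta$ or $p(A|V)>\theta$, because the two outcomes are in the same class. We use the noise strategy in the first case, and the guessing strategy with \eqref{t2} in the second. Thus \eqref{dom} holds with
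\[
\beta=\min\Big\{\frac1{2\sigma\theta},\ \frac{\theta}{16\Gamma}\Big\}.
\]
The choice $\theta=\sqrt{8\Gamma/\sigma}$ gives $\beta\ge2^{-3}q^{-nC/2}$, which proves \eqref{cv2}.

The \emph{informed guessing strategy} is the same, except that $(\tilde D,\tilde A)$ is drawn from the distribution of $(D,A)$ given $(W,M)$. It is allowed under the maximal error criterion, so its error probability averaged over $M$ is at most $\Pmx$. We mix it equally with the noise strategy and use \eqref{t3} in place of \eqref{t2}. Then \eqref{dom} holds with
\[
\beta=\min\Big\{\frac1{2\sigma\theta},\ \frac{N\theta}{32\Gamma}\Big\}.
\]
The choice $\theta=4\sqrt{\Gamma/(\sigma N)}$ gives $\beta=2^{-3}\sqrt{Nq^{-nC}}$, which proves \eqref{cv3}.
\end{proof}

\begin{remark}[Weak secrecy]
Suppose only that $I(M;W)\le\iota$ bits. The negative part of $\log_2(Np(M|W))$ has expectation at most $(\log_2e)/e<1$. By Markov's inequality, $p(M|W)\le1/\bar N$ with probability at least $7/8$, where $\bar N:=2^{-8(\iota+1)}N$. With $\bar N$ in \eqref{typ}, an outcome is still typical with probability at least $1/2$. Hence the second part of Theorem \ref{T3} holds with $\bar N$ in place of $N$. In particular, a leakage of $o(n)$ bits does not increase either exponent for $C_0<R<C$.
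\end{remark}

\section{Application to overwriting attacks}\label{S6}
Suppose that Eve can erase the contents of $m_7\le m_1$ of the contaminated edges without reading them. Erasing an edge amounts to adding the negative of its content, which is linear in $X$ and in the injected rows. We therefore replace Bob's observation by
\begin{equation}
Y_B=K_BX+H_B\big(\alpha(K_EX)-K_OX\big),\qquad \rank K_O\le m_7,\label{over}
\end{equation}
where Eve also chooses the matrix $K_O$ over $\FF_q$. For an adversary with $z_{ro}$ read-only, $z_{wo}$ write-only, and $z_{rw}$ read-write edges, the parameters are $m_1=z_{wo}+z_{rw}$, $m_2=z_{ro}+z_{rw}$, and $m_7=z_{wo}$. The condition $m_7<C$ is then the condition for a positive secrecy capacity found in \cite{Li}.

\begin{theorem}\label{T4}
In the model \eqref{over}, assume that $0\le m_7\le m_1$, $m_7<C$, and $C_0<R<C$. Then
\begin{align*}
\lim_{n\to\infty}-\frac1n\log\epsilon_{\rm av}(n,R)&=\min\Big\{C-R,\ \frac C2,\ C-m_7\Big\},\\
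\lim_{n\to\infty}-\frac1n\log\epsilon_{\max}(n,R)&=\min\Big\{\frac{C-R}2,\ C-m_7\Big\}.
\end{align*}
\end{theorem}

\begin{proof}
\emph{Step (1): Converse part.}
Theorem \ref{T3} still applies, because Eve can take $K_O=0$. We add one strategy to its proof. Since $m_7\le s$, Eve can erase $m_7$ rows of $A$. She guesses $D$ and the other rows of $A$ uniformly, and she is correct with probability $q^{-n(C-m_7)}$. For her guess $\tilde D$, she draws $\tilde A'$ from the distribution of $A$ given $V=(W,\tilde D)$, or arbitrarily if this distribution is undefined. She then adds the matrix that produces $\tilde A'$ when her guess is correct.

This gives \eqref{dom} with $\beta=q^{-n(C-m_7)}$. Under the hypotheses of the second part of Theorem \ref{T3}, we obtain $\Pmx\ge\Pav\ge2^{-6}q^{-n(C-m_7)}$. Together with \eqref{cv1}--\eqref{cv3}, this bounds both exponents from above.

\emph{Step (2): Direct part.}
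We use the same outer code and the same list, which still contains $S$. In the proof of Lemma \ref{Louter}, we keep $P$ and $T$, and replace $K_B$ by $K_B-H_BK_O$ in the formulas for $J$ and $\Delta$. The matrix \eqref{J} changes by a matrix of rank at most $m_7$. Hence \eqref{union} holds with $J$ ranging over the matrices of rank at least $C-m_7$.

For the maximal error, apply Lemma \ref{Lrand} to $N:=\lceil q^{nR}\rceil$ disjoint groups of size $u:=\lceil q^{n(C-R)/2}\rceil$, one for each message. For large $n$, we obtain
\[
\Pmx\le\nu\big(4NuQ^{-C}+2\kappa Q^{-(C-m_7)}+\kappa/u\big),
\]
which has the stated exponent.

For the average error, let $t$ be the least power of two with $t\ge q^{n\max\{R,C/2\}}$. Label the messages by binary strings of length $\log_2t$, and let $\mathcal S_i:=\{S_i\}$. Apply Lemma \ref{Lrand} to the $2\log_2t$ sets obtained by fixing one binary digit. If $JS_i+\Delta=S_j$ with $j\ne i$, then $i$ is counted for one of these sets, because $i$ and $j$ differ in some digit. For large $n$, we obtain
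\[
\Pav\le\nu(\log_2t)\big(4tQ^{-C}+2\kappa Q^{-(C-m_7)}+2\kappa/t\big),
\]
which also has the stated exponent.
\end{proof}

\section{Conclusion}\label{S7}
We have refined the achievability of the rate $m_0-m_1-m_2$ to matching finite-length bounds for codes that resist every active attack with the given ranks. Under the average error criterion, the message length is determined up to a constant, except when the error lies within a constant factor of $q^{-nC/2}$. Under both criteria, the optimal error probability is determined up to a constant factor at each rate strictly between $C_0$ and $C$. For overwriting attacks with $m_7<C$, we have determined the exponents.

Two questions are left open here. Under the maximal error criterion, our bounds on the message length differ by up to $\log n+O(1)$ when the error is not exponentially small. Also, we do not know whether the optimal exponents can be attained by a decoder whose running time is polynomial in the dimensions of the network as well as in $n$.

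\appendices
\section{Proof of Lemma \ref{Lpoly}}
The idea of excluding large solution sets by interpolation at many points comes from the random algebraic method of Bukh \cite{Bukh}. We use a dimension count, so that one map works over all extensions of $\KK$.

Put $k:=4C+1$. Let $\mathcal F$ be the affine space of all polynomial maps $\Omega^{2C}\to\Omega^C$ of degree at most $2k-1=8C+1$. Fix $J\in{\rm GL}_C(\KK)$. Let $\mathcal U$ be the Zariski open set of tuples $(x,x',\delta,\gamma,r_1,\ldots,r_k)\in\Omega^{4C+kC}$ for which the $2k$ points
\[
(x,r_i),\qquad (x',Jr_i+\delta)\qquad(1\le i\le k)
\]
are pairwise distinct. Let $\mathcal V\subset\mathcal F\times\mathcal U$ be defined by the $k$ equations $f(x',Jr_i+\delta)-Jf(x,r_i)=\gamma$.

A polynomial of degree at most $2k-1$ can take arbitrary values at $2k$ distinct points. Indeed, a product of $2k-1$ affine functions can vanish at all of them except a prescribed one. Hence each fiber of $\mathcal V\to\mathcal U$ is an affine space of dimension $\dim\mathcal F-kC$. It follows that
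\[
\dim\mathcal V\le(\dim\mathcal F-kC)+(4C+kC)=\dim\mathcal F+4C.
\]

We apply the theorem on the dimension of fibers \cite[Chapter I, Section 6.3]{Sha} to each irreducible component of $\mathcal V$. It gives a nonempty open subset of $\mathcal F$ over which the fibers of $\mathcal V\to\mathcal F$ are empty or have dimension at most $4C$. There are finitely many $J$, and $\mathcal F$ is irreducible. We can therefore choose $f$ in the intersection of these open sets over all $J$.

Fix $J,x,x',\delta,\gamma$, and let $\Sigma$ be the set of solutions of \eqref{fcond}. Suppose that $\Sigma$ is infinite. It is locally closed, so it has an irreducible component $\Sigma_0$ of positive dimension. For $r_i\in\Sigma_0$, we have $(x,r_i)\ne(x',Jr_i+\delta)$. The map $r\mapsto Jr+\delta$ is bijective, so we can choose $r_1,\ldots,r_k\in\Sigma_0$ successively, avoiding finitely many points each time, such that the above $2k$ points are distinct.

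The tuples with this property therefore form a nonempty open subset of the irreducible variety $\Sigma_0^k$. This subset has dimension at least $k>4C$. Together with the fixed $(x,x',\delta,\gamma)$, it lies in the fiber of $\mathcal V$ over $f$, which is a contradiction.

Thus $\Sigma$ is finite. It is open in the solution set of the $C$ polynomial equations in \eqref{fcond}, so its points are isolated solutions of these equations. By B\'ezout's inequality \cite[Example 12.3.1]{Ful}, $C$ equations of degree at most $8C+1$ in $C$ variables have at most $(8C+1)^C$ isolated solutions. \qed

\section{Proof of Lemma \ref{Lrand}}
A binomial variable $\xi$ with mean at most $\mu$ satisfies $\mathsf E[2^\xi]\le e^\mu\le4^\mu$. Hence
\begin{equation}
\Pr\{\xi>2\mu+\kappa\}\le2^{-\kappa}.\label{chern}
\end{equation}
Choose $S_1,\ldots,S_t$ independently and uniformly. Fix $\mathcal I$, $J$, and $\Delta$, and put $\rho:=\rank J$. The image of the map $S\mapsto JS+\Delta$ has $Q^\rho$ elements. By \eqref{chern}, except with probability $2^{-\kappa}$, at most $2tQ^{\rho-C}+\kappa$ of the words $S_j$ with $j\notin\mathcal I$ lie in this image.

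Condition on words $(S_j)_{j\notin\mathcal I}$ with this property. The words $JS_i+\Delta$ with $i\in\mathcal I$ are independent and uniform on the image. Each of them equals some $S_j$ with $j\notin\mathcal I$ with probability at most $2tQ^{-C}+\kappa Q^{-\rho}$. A second application of \eqref{chern} gives the asserted bound, again except with probability $2^{-\kappa}$.

There are at most $|\KK|^{C^2}Q^{2C}$ triples $(\mathcal I,J,\Delta)$. The total failure probability is therefore at most $2^{1-\kappa}|\KK|^{C^2}Q^{2C}=1/2$. \qed

\begin{thebibliography}{99}
\bibitem{CY} N. Cai and R. W. Yeung, ``Secure network coding,'' in \emph{Proc. IEEE ISIT}, 2002, p. 323.
\bibitem{HC} M. Hayashi and N. Cai, ``Asymptotically secure network code for active attacks and its application to network quantum key distribution,'' arXiv:2003.12225, 2020.
\bibitem{SK} D. Silva and F. R. Kschischang, ``Universal secure network coding via rank-metric codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 2, 2011.
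\bibitem{Yao} H. Yao, D. Silva, S. Jaggi, and M. Langberg, ``Network codes resilient to jamming and eavesdropping,'' \emph{IEEE/ACM Trans. Netw.}, vol. 22, no. 6, 2014; arXiv:1001.3714.
\bibitem{Jaggi} S. Jaggi, M. Langberg, S. Katti, T. Ho, D. Katabi, M. M\'edard, and M. Effros, ``Resilient network coding in the presence of Byzantine adversaries,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 6, 2008.
\bibitem{Zhang} Q. Zhang, S. Kadhe, M. Bakshi, S. Jaggi, and A. Sprintson, ``Coding against a limited-view adversary: The effect of causality and feedback,'' arXiv:1504.05984, 2015.
\bibitem{Li} S. Li, R. Bitar, S. Jaggi, and Y. Zhang, ``Network coding with myopic adversaries,'' arXiv:2102.09885, 2021.
\bibitem{SL} R. Sayyari and M. Langberg, ``Secret key-distribution over networks with node-based adversarial errors,'' arXiv:2606.19305, 2026.
\bibitem{WS} P. Wang and R. Safavi-Naini, ``Efficient codes for adversarial wiretap channels,'' arXiv:1401.4633, 2014.
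\bibitem{CDFPW} R. Cramer, Y. Dodis, S. Fehr, C. Padr\'o, and D. Wichs, ``Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors,'' in \emph{Proc. EUROCRYPT}, 2008, pp. 471--488.
\bibitem{HOKC} M. Hayashi, M. Owari, G. Kato, and N. Cai, ``Reduction theorem for secrecy over linear network code for active attacks,'' \emph{Entropy}, vol. 22, no. 9, 2020.
\bibitem{JW} Z. Jafargholi and D. Wichs, ``Tamper detection and continuous non-malleable codes,'' in \emph{Proc. TCC}, 2015; IACR ePrint 2014/956.
\bibitem{OKS} W. Ogata, K. Kurosawa, and D. R. Stinson, ``Optimum secret sharing scheme secure against cheating,'' \emph{SIAM J. Discrete Math.}, vol. 20, no. 1, 2006.
\bibitem{PS} M. B. Paterson and D. R. Stinson, ``Combinatorial characterizations of algebraic manipulation detection codes involving generalized difference families,'' arXiv:1506.02711, 2015.
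\bibitem{LN} R. Lidl and H. Niederreiter, \emph{Finite Fields}, 2nd ed. Cambridge Univ. Press, 1997.
\bibitem{KK} R. K\"otter and F. R. Kschischang, ``Coding for errors and erasures in random network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 8, 2008.
\bibitem{Shoup} V. Shoup, ``New algorithms for finding irreducible polynomials over finite fields,'' \emph{Math. Comp.}, vol. 54, 1990.
\bibitem{Bukh} B. Bukh, ``Random algebraic construction of extremal graphs,'' \emph{Bull. London Math. Soc.}, vol. 47, no. 6, 2015.
\bibitem{Sha} I. R. Shafarevich, \emph{Basic Algebraic Geometry 1}, 3rd ed. Springer, 2013.
\bibitem{Ful} W. Fulton, \emph{Intersection Theory}, 2nd ed. Springer, 1998.
\end{thebibliography}

\end{document}
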